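# Exact Design-Free Error Rates of Block Coordinate Descent for Sparse Additive Models with Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim, Radchenko, Ben-David and Mazumder fit additive models with pairwise interactions by penalizing both the roughness and the number of components. The global minimizer of their criterion has prediction error of order $n^{-2/3}$ on every design. Their fits, however, are computed by block coordinate descent with warm starts over a grid of the two tuning parameters. We determine the worst-case error of the best computed fit, and find that it depends on the route taken through the grid. It is of exact order $n^{-2/5}$ if the sparsity parameter is lowered last, and $n^{-2/7}$ if the smoothing parameter is lowered last from a fixed starting value. Local search of bounded width does not improve on $n^{-2/5}$. Both rates are polynomially slower than the design-free guarantee of a convex estimator. Penalizing the cube root of each component's roughness closes this gap and preserves the rate of the global minimizer.

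## 1 Introduction

Demographic and housing covariates are often strongly dependent, so guarantees that place no condition on the design are valuable in survey applications. Ibrahim et al. (2021) prove such a guarantee for ELAAN-I, the $\ell_0$-penalized additive model with which they predict Census self-response rates. It is one of the method's stated advantages over Lasso-type competitors.

That guarantee concerns a global minimizer. The estimator actually computed is a blockwise minimum, reached by warm starts over a smoothing parameter $\lambda$ and a price $\mu$ per component. What does the computed path guarantee on an arbitrary design? And since the grid has two directions, does it matter which is traversed first?

**Methodological contributions.** We answer both questions with matching upper and lower bounds. The table shows the squared prediction error for a signal with boundedly many components and $n^{2/7}\le p\le\exp(n^{1/7})$ covariates.

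| Estimator | Worst case over designs |
|---|---|
| Global minimizer (Ibrahim et al.) | $n^{-2/3}$ |
| Convex sum-of-norms penalty (standard) | at most $\sqrt{\log(np)/n}$ |
| Descent, lowering $\mu$ at each fixed $\lambda$ | exactly $n^{-2/5}$ |
| Descent, lowering $\mu$ at $\lambda_0\in[n^{-2/5},1]$, then lowering $\lambda$ | exactly $(\lambda_0/n)^{2/7}$ |
| Descent with a cube-root penalty | at most $\sqrt{\log(np)/n}$ |

The lower bounds hold even if an oracle picks the best grid point. The fourth row is the scheme in the supplement of Ibrahim et al. Under it, extending the grid upward can make the best fit on the grid worse.

**Related Work.** Hazimeh and Mazumder (2020) study the convergence of coordinate descent and local search for $\ell_0$-penalized regression; see Deng and Mazumder (2026) for recent algorithms. Hazimeh, Mazumder and Radchenko (2023) treat grouped and additive models. Statistical guarantees for nonconvex local minima and solution paths typically assume restricted eigenvalue conditions (Loh and Wainwright, 2015; Zhao, Liu and Zhang, 2018). Fast rates for convex additive estimators also need design conditions (Raskutti, Wainwright and Yu, 2012).

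The closest result is that of Zhang, Wainwright and Jordan (2017). They construct linear designs on which separable penalties have local minima with error of order at least $n^{-1/2}$, a rate that the Lasso attains up to logarithms. We borrow their device of nearly cancelling columns. Our lower bounds are polynomially larger, are matched by upper bounds, and separate descent from convex estimation. The convexity step in Lemma S2 comes from the analysis of greedy algorithms (Barron et al., 2008), and Lemma S1 follows standard model selection arguments (Birgé and Massart, 2001).

**Organization.** Section 2 describes the model and algorithms and states the rates. Section 3 treats the cube-root penalty, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Statistical Models and Methodology

### 2.1 Sparse additive models with pairwise interactions

We observe $y=f^*+\epsilon\in\mathbb R^n$ at deterministic points of $[-1,1]^p$, where $\epsilon\sim N(0,\sigma^2I)$ and $n,p\ge2$. Write $\langle a,b\rangle=a^\top b/n$, $\|a\|^2=\langle a,a\rangle$ and $L=\log(np)$.

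A *block* $e$ is a covariate or a pair of covariates. Let $V_e\subset\mathbb R^n$ consist of the evaluation vectors of functions of these covariates in the Sobolev space $H^2$. The roughness of such a function $g$ is $\int(g'')^2$ or $\int(g_{11}^2+g_{12}^2+g_{22}^2)$. For $f_e\in V_e$, let $\Omega(f_e)$ be the least roughness of a function taking these values. This is a nonnegative quadratic form that vanishes on affine functions.

A *fit* is an array $f=(f_e)$ with $f_e\in V_e$. Inside norms and inner products, $f$ stands for $\sum_ef_e$. Put $\Omega(f)=\sum_e\Omega(f_e)$, and let $G(f)$ count the nonzero blocks. The ELAAN-I criterion is

$$F_{\lambda,\mu}(f)=R_\lambda(f)+\mu G(f),\qquad R_\lambda(f)=\|y-f\|^2+\lambda\Omega(f).$$

Fix $K\ge4$. Let $\mathcal F$ be the class of sums of at most $K$ components whose $H^2$ norms add up to at most one. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\sigma$ and $K$.

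### 2.2 Computation over a grid

The *gain* of a block is the largest reduction in $R_\lambda$ that it can achieve, relative to being zero, with the other blocks held fixed. A *block update* minimizes $F_{\lambda,\mu}$ over one block. It returns the smoothing spline fit to the partial residual if the gain exceeds $\mu$, and zero if the gain is below $\mu$. A block that is already optimal is left unchanged. A *blockwise minimum* is a fit that no block update improves.

A *sweep* updates a set of blocks containing all the nonzero ones, which allows for active sets. Main effects come first, followed by pairs in lexicographic order. *Backfitting* refits the nonzero blocks in the same order, without thresholding. A *descent* applies sweeps, and optionally backfitting, until it reaches or converges to a blockwise minimum.

Finitely many full sweeps suffice if each is followed by backfitting to convergence. Indeed, backfitting converges for symmetric smoothers with spectrum in $[0,1]$ (Buja, Hastie and Tibshirani, 1989), and the criterion takes only finitely many values at its limits.

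The grid consists of $\lambda=2^{-l}\lambda_0$ and $\mu=2^{-m}\mu_0$ for integers $l,m\ge0$, where $\lambda_0\le1$ and $\mu_0=1+\|y\|^2$. At price $\mu_0$ the fit is zero. We compare two schedules for computing the fits $\hat f_{\lambda,\mu}$.

- **Row-wise.** The descent at $(\lambda,\mu)$ starts from $\hat f_{\lambda,2\mu}$.
- **Lateral.** The row $\lambda=\lambda_0$ is computed as above. For $\lambda<\lambda_0$, the descent at $(\lambda,\mu)$ starts from $\hat f_{2\lambda,\mu}$.

Ibrahim et al. describe the lateral schedule in their Section S1.4.3, and report timings for continuation within a row.

We also consider local search. A *move of width $w$* takes $w$ blocks and holds the others fixed. It chooses the subset $T$ of these blocks that minimizes the refitted value of $R_\lambda$ plus $\mu|T|$, and sets the remaining ones to zero. If the refit on $T$ is not unique, it uses the one with the smallest $\sum_e\|f_e\|^2$. Block updates are moves of width one.

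### 2.3 Statistical Theory

For a sufficiently large constant $c_1$, define

$$\nu_\lambda=c_1\frac{\lambda^{-1/2}+L}{n},\qquad M_\lambda(g)=\sum_e\big(\|g_e\|^2+\lambda\Omega(g_e)\big)^{1/2}.$$

**Theorem 2.1.** *For every design, with probability at least $1-1/n$, the following bounds hold for $\hat f=\hat f_{\lambda,\mu}$ simultaneously over the grid.*

*(a) For the row-wise schedule, arbitrary $f^*$ and $\mu\ge2\nu_\lambda$,*
$$\|\hat f-f^*\|^2+\mu G(\hat f)\lesssim\inf_g\Big[\|g-f^*\|^2+\lambda\Omega(g)+\nu_\lambda G(g)+\sqrt\mu\,M_\lambda(g)\Big].$$

*(b) For the lateral schedule, $f^*\in\mathcal F$ and $2\nu_\lambda\le\mu\le1$,*
$$\|\hat f-f^*\|^2\lesssim\lambda+\sqrt\mu+\lambda_0\nu_\lambda/\mu.$$

*(c) For either schedule and $f^*\in\mathcal F$, we have $\|\hat f-f^*\|^2\lesssim\lambda+\sqrt\mu+p^2\nu_\lambda$.*

The global minimizer pays $\mu$ for each true component, whereas these bounds pay $\sqrt\mu$. The next theorem shows that no tuning avoids the resulting loss.

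**Theorem 2.2.** *Let $n$ be a power of two and let $p\ge p_0$, a sufficiently large constant. For each of the following statements there are a design and an $f^*\in\mathcal F$ for which it holds with probability tending to one as $n\to\infty$.*

*(a) Let $w\le K/4$. Consider any $(\lambda,\mu)$ and any blockwise minimum $\hat f$ of $F_{\lambda,\mu}$ reached from zero by backfitting and moves of width at most $w$. The moves may come in any order and use any smoothing parameters and any prices no smaller than $\mu$. All such fits satisfy*
$$\|\hat f-f^*\|^2\gtrsim\min\{(p^2/n)^{2/3},\ n^{-2/5}\}.\tag{1}$$

*(b) Let $n^{-2/5}\le\lambda_0\le1$. All fits of the lateral schedule satisfy*
$$\|\hat f-f^*\|^2\gtrsim\min\{(p^2/n)^{2/3},\ (\lambda_0/n)^{2/7}\}.\tag{2}$$

**Corollary 1.** *Let $p_0\le p\le\exp(n^{1/7})$ and $n^{-2/5}\le\lambda_0\le1$. For every design and $f^*\in\mathcal F$, with probability at least $1-1/n$, some row-wise fit attains the rate in (1) and some lateral fit attains the rate in (2). Both rates are therefore exact.*

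Three sources of error explain (1).

- Smoothing costs $\lambda$.
- Nearly cancelling components can hide a signal of squared norm $\sqrt\mu$ from every local move.
- Noise gives each irrelevant interaction a gain of order $\lambda^{-1/2}/n$, so a smaller price admits all of them.

Balancing these gives $n^{-2/5}$.

The lateral schedule has a fourth source of error. At $\lambda_0$, a true component is oversmoothed, and up to $\lambda_0/\mu$ other interactions enter to absorb its bias. They can remain when $\lambda$ is lowered, and each then contributes variance $\lambda^{-1/2}/n$.

## 3 Incorporating component-specific smoothing

Consider least squares with the convex penalty $C\sqrt{L/n}\sum_e\|f_e\|_{H^2}$, an estimator of the COSSO type (Lin and Zhang, 2006). The usual slow-rate argument, recalled in Section S4, bounds its error on $\mathcal F$ by a multiple of $\sqrt{L/n}$ for every design. This is faster than both $n^{-2/5}$ and $n^{-2/7}$.

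Descent can match this bound if each block chooses its own smoothing parameter and pays a corresponding price. Since

$$\inf_{\lambda>0}\Big[\tfrac13\lambda\Omega+\tfrac23t\lambda^{-1/2}\Big]=(t^2\Omega)^{1/3},$$

this leads to the criterion

$$\|y-f\|^2+P_t(f),\qquad P_t(f)=\sum_e\big(t^2\Omega(f_e)\big)^{1/3}+tL\,G(f).\tag{3}$$

A block update for (3) is a one-dimensional search over ordinary smoothing spline fits. Start from $f=0$ and $t=1+\|y\|^2$, and repeat the following steps.

1. Multiply $f$ by the factor in $[0,1]$ that minimizes the squared loss.
2. If some block update lowers (3) by more than $tL$, perform it. Otherwise record $\tilde f_t=f$ and halve $t$.

**Theorem 3.1.** *The fit $\tilde f_t$ is reached after at most $\|y\|^2/(tL)$ accepted block updates. There is a constant $c_2$ such that, for every design and every $f^*$, with probability at least $1-1/n$, all recorded fits with $t\ge c_2/n$ satisfy*
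$$\|\tilde f_t-f^*\|^2+P_t(\tilde f_t)\lesssim\inf_g\Big[\|g-f^*\|^2+P_t(g)+\sqrt{tL}\,M_1(g)\Big].$$
*A global minimizer of (3) satisfies the same bound without the last term.*

For $f^*\in\mathcal F$ and $t\asymp1/n$, the computed fit therefore has error $O(\sqrt{L/n})$, provided $L\le n$. The global minimizer has error $O(n^{-2/3}+L/n)$.

**Related Work.** Subquadratic powers of a roughness norm were studied for global minimizers by van de Geer (2001) and Mendelson and Neeman (2010). Here we use their subadditivity to control local minima.

## 4 Conclusions

The design-free advantage of ELAAN-I over convex estimation is reversed when the criterion is minimized by descent, and the warm-start schedule changes the exponent. Two remedies follow. Running a separate price path for each smoothing parameter gives $n^{-2/5}$, and the penalty (3) gives $n^{-1/2}$ up to a logarithm.

These are worst-case statements about the Sobolev formulation used in the theory of Ibrahim et al. They do not assess the Census fits or a fixed finite spline basis. The lower bounds also do not cover paths that start from a dense fit and raise the price.

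# Supplementary Material

## S1 Preliminaries and supplementary results

The following two lemmas are proved in Sections S5 and S6.

**Lemma S1.** *There is a constant $C_0$ such that, with probability at least $1-1/n$, every array $h$ satisfies*
$$2\langle\epsilon,h\rangle\le\tfrac14\|h\|^2+C_0P_{1/n}(h).$$

**Lemma S2.** *Let $g$ be any array.*

*(i) Every blockwise minimum $f$ of $F_{\lambda,\mu}$ satisfies $R_\lambda(f)\le R_\lambda(g)+2\sqrt\mu\,M_\lambda(g)$.*

*(ii) Every row-wise fit satisfies $F_{\lambda,\mu}(\hat f_{\lambda,\mu})\le R_\lambda(g)+5\sqrt\mu\,M_\lambda(g)$.*

All upper bounds are proved on the event of Lemma S1. On it, Young's inequality gives, for every $\lambda>0$,

$$2\langle\epsilon,h\rangle\le\tfrac14\big(\|h\|^2+\lambda\Omega(h)\big)+\nu_\lambda G(h).$$

Suppose that $R_\lambda(f)+aG(f)\le R_\lambda(g)+\Delta$ for some $a\ge0$. Expand the squared losses, apply the last display to $h=f-g$, and use

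$$\|h\|^2\le2\|f-f^*\|^2+2\|g-f^*\|^2,\qquad \Omega(h)\le2\Omega(f)+2\Omega(g).$$

This yields

$$\tfrac12\|f-f^*\|^2+(a-\nu_\lambda)G(f)\le\tfrac32\big(\|g-f^*\|^2+\lambda\Omega(g)\big)+\nu_\lambda G(g)+\Delta.\tag{S1}$$

## S2 Proof of Theorem 2.1 and Corollary 1

Part (a) follows from Lemma S2(ii) and (S1) with $a=\mu$.

Now let $f^*\in\mathcal F$, so that $\Omega(f^*)$, $G(f^*)$ and $M_1(f^*)$ are bounded. Lemma S2(i) and (S1), with $a=0$ and $g=f^*$, give

$$\|\hat f-f^*\|^2\lesssim\lambda+\sqrt\mu+\nu_\lambda\big(1+G(\hat f)\big).\tag{S2}$$

Since $G(\hat f)\le p^2$, part (c) follows.

For (b), neither a descent nor a decrease of $\lambda$ raises the criterion. Hence Lemma S2(ii), applied at $\lambda_0$, gives

$$F_{\lambda,\mu}(\hat f)\le F_{\lambda_0,\mu}(\hat f_{\lambda_0,\mu})\le R_\lambda(f^*)+C(\lambda_0+\sqrt\mu).$$

By (S1) with $a=\mu$, we have $\mu G(\hat f)\lesssim\lambda_0+\sqrt\mu$. Substituting into (S2) proves (b).

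For the corollary, let $\rho$ be the relevant rate in (1) or (2). Then $\rho\le\lambda_0$ and $\rho\le n^{-2/7}$, so $L\lesssim\rho^{-1/2}$. Take a grid point with $\lambda\asymp\rho$ and $\mu\asymp\rho^2$, for which $\nu_\lambda\asymp\rho^{-1/2}/n$.

If $\rho=(p^2/n)^{2/3}$, apply (c). Otherwise $\rho\ge n^{-2/5}$, and a large enough constant in the choice of $\mu$ ensures $\mu\ge2\nu_\lambda$. Part (a) then handles the row-wise schedule. Part (b) handles the lateral one, because $\lambda_0\rho^{-5/2}/n=\rho$. Bounded values of $n$ are absorbed into the constants by (c). ∎

## S3 Proof of Theorem 2.2

Multiplying $y$ by a constant and the prices by its square multiplies all fits by that constant, and the proof does not use the particular grid of prices. It therefore suffices to construct, for every $\sigma$, a signal whose $H^2$ norms have a sum bounded independently of $\sigma$. In part (b), set $w=1$.

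**Parameters.** Let $k$ be the smallest power of two with $k\ge2w$, so that $k+2\le4w\le K$. Let $\rho$ be the rate to be proved, and let $c>0$ be a small constant. Choose

- $\delta\in(c\rho/2,c\rho]$ with $1/\delta$ a power of two;
- a power of two $q$ with $q^4\asymp1/\delta$;
- the largest power of four $v$ with $2^{k+6}v^2q^2/\delta\le n$.

With implied constants independent of $c$,

$$v^2q^2/n\asymp\delta,\qquad v^2\asymp n\delta^{3/2}\le c^{3/2}p^2.\tag{S3}$$

We first take $c$ small, and then $p_0$ and $n$ large. Then $v$ exceeds any required constant, and $2v+2k+4\le p$.

Fix a smooth, odd, compactly supported function $\chi$ equal to one on $[1/2,1]$, and let $S_0$ be the roughness of $\chi\otimes\chi$. In part (a), put $b=\eta=0$. In part (b), put $b=\sqrt{\lambda_0}$ and $\eta=b/\sqrt{3S_0+7}$.

**Design.** We describe the empirical distribution of the design through the following independent variables.

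- The vector $(s_1,\dots,s_v)$ is a uniform row of $(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes\log_4v}$, multiplied by a uniform sign. Its coordinates are centered orthonormal signs with sum $\pm\sqrt v$.
- The variable $s_0$ is a uniform sign, and $u$ is uniform on $\{\frac12+\frac i{2q}:1\le i\le q\}$.
- The collection $(s'_0,\dots,s'_v,u')$ is a copy of $(s_0,\dots,s_v,u)$.
- The vector $(\tau_1,\dots,\tau_k)$ is a uniform sign times a uniform entry of a list of $1/\delta$ rows of the Sylvester–Hadamard matrix of order $k$. The all-ones row is listed once, and every other row makes up at least a fraction $1/(2k)$ of the list.
- The variables $\xi_0,\dots,\xi_k$ are uniform signs.

This product has $2^{k+6}v^2q^2/\delta$ equally likely outcomes. That number divides $n$, so the distribution is realized exactly by $n$ points.

Put $B=v^{-1}\sum_{j,l\ge1}s_js'_l$, which is a uniform sign. The covariates are, in order,

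$$x_j=s_ju,\quad x'_j=s'_ju'\quad(0\le j\le v),$$
$$z_i=\xi_i,\quad z'_i=\xi_i\tau_i\quad(1\le i\le k),\qquad z_0=\eta\xi_0,\quad z'_0=\eta\xi_0B.$$

Any remaining covariates are zero. We call the pairs $(z_i,z'_i)$ with $i\ge1$ *hidden blocks*, and the $v^2$ pairs $(x_j,x'_l)$ with $j,l\ge1$ *decoys*.

**Orthogonal structure.** For each pair $(x_j,x'_l)$, and for $(z_0,z'_0)$, reflecting either argument preserves both $\|\cdot\|$ and $\Omega$. The block's quadratic problem therefore splits into four parity classes, and its gain is a sum of four nonnegative gains. We call the part that is odd in both arguments the *odd part*.

The odd parts of $(x_j,x'_l)$ form the space $U_{jl}=\{s_js'_l\,\phi(u,u')\}$. These spaces are mutually orthogonal, and are orthogonal to the other parity classes of all such pairs.

They are also orthogonal to every remaining block except $(z_0,z'_0)$. Indeed, such a block omits one of the two groups $(x_j)$ and $(x'_l)$. Flip all signs of that group, and also flip $\xi_0$ if the block contains $z'_0$. This preserves the design and the block's covariates, and negates $U_{jl}$.

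In part (a), the block $(z_0,z'_0)$ contains only constants. In part (b), it is spanned by $1,z_0,z'_0$, which are orthogonal to every $U_{jl}$, and by its odd part $B$.

Identify each $U_{jl}$ with the $q^2$-dimensional space of functions $\phi$. On it, $\Omega(\phi)=\langle\phi,S\phi\rangle$ for one common operator $S$, and the smoother is $A=(I+\lambda S)^{-1}$. The component of $B$ in each decoy space is $\mathbf 1/v$.

Let $\kappa$ be the largest eigenvalue of $S$, with unit eigenvector $\psi$. In part (b), let $\omega$ be the value of $\Omega(B)$ in the block $(z_0,z'_0)$. Then

$$1\le\kappa\lesssim q^4,\qquad\langle\mathbf 1,S\mathbf 1\rangle\le S_0,\qquad\eta^{-2}\le\omega\lesssim\eta^{-2}.\tag{S4}$$

The upper bounds follow by interpolating with disjoint bumps of radius $1/(4q)$, with $\chi\otimes\chi$, and with $\chi(\cdot/\eta)\otimes\chi(\cdot/\eta)$, respectively. The lower bounds follow from Cauchy–Schwarz and the identity $g(x,x')=\int_0^x\int_0^{x'}g_{12}$, valid for $g$ odd in both arguments.

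**Signal.** Put $\bar\tau=k^{-1}\sum_i\tau_i=k^{-1}\sum_{i\ge1}z_iz'_i$ and

$$f^*=\bar\tau+\kappa^{-1/2}s_0s'_0\,\psi(u,u')+bB.$$

This signal has at most $k+2$ components. By (S4) and the identity above, their roughness and suprema are bounded, and hence so are their $H^2$ norms. Also $\|\bar\tau\|^2=\langle\bar\tau,\tau_i\rangle=\delta$.

**Noise.** Let $\epsilon_e$ be the projection of $\epsilon$ on the space $U_e$ of a decoy $e$. Using the identification above, put $\bar\epsilon=v^{-1}\sum_e\epsilon_e$. Let $\Phi=\{1,z_1,z'_1,\dots,z_k,z'_k\}$.

Since $q^2\gtrsim n^{1/7}$ and $v^2\le n$, chi-squared tail bounds show that the following hold with probability tending to one.

- Every $\|\epsilon_e\|^2$, and also $\|\bar\epsilon\|^2$, lies in $[\sigma^2q^2/(2n),\,2\sigma^2q^2/n]$.
- The squared inner products of $\epsilon$ with the members of $\Phi$, with the $\tau_i$ and with $s_0s'_0\psi$ are at most $q/n$.

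We work on this event, which does not involve the tuning parameters. Put $\mu_*=8w\delta^2+(8w+2k+1)q/n$. We distinguish three cases for the final $(\lambda,\mu)$.

**Case 1: $\mu>\mu_*$.** We show that the hidden blocks stay zero.

The set $\Phi$ is orthonormal, and is orthogonal to $f^*$ and to the $\tau_i$. For $i\ge1$, the variables $z_i$, $z'_i$ and any one other covariate are jointly independent. Each of $z_i,z'_i$ is also independent of all covariates outside that pair. Consequently, for each $\varphi\in\Phi$, every block either contains $\varphi$ as an affine function or is orthogonal to it. Every non-hidden block is independent of $\tau$, and hence orthogonal to the $\tau_i$.

For each $\varphi\in\Phi$, the algorithm preserves the property

$$\langle f_e,\varphi\rangle=\theta_e\langle\epsilon,\varphi\rangle,\qquad\theta_e\ge0,\quad\sum_e\theta_e\le1.\tag{S5}$$

Indeed, a move or backfitting step sets some coefficients to zero, and divides the unexplained coefficient equally among the refitted blocks that contain $\varphi$. The property also passes to limits.

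Next, if $a\in\mathbb R^k$ has at most $w$ nonzero entries, orthogonality of the Hadamard rows gives

$$\Big\|\sum_ia_i\tau_i\Big\|^2\ge\frac{k|a|^2-(\sum_ia_i)^2}{2k}\ge\frac{|a|^2}4.$$

Since $\langle y,\tau_i\rangle=\delta+\langle\epsilon,\tau_i\rangle$, the projection of $y$ on the span of any $w$ of the $\tau_i$ has squared norm at most $8w(\delta^2+q/n)$.

Suppose that all hidden blocks are zero and that a move selects a set $T$ containing some of them. Subtract the $\Phi$-components from all blocks refitted in $T$, and delete what remains of the hidden ones. This does not increase the roughness. It changes the residual only within the span of $\Phi$ and at most $w$ of the $\tau_i$. By (S5) and the preceding bound, the projection of the new residual on that span has squared norm at most $\mu_*$.

The loss thus rises by at most $\mu_*$, while the penalty falls by at least $\mu>\mu_*$. This contradicts the choice of $T$. Therefore the hidden blocks stay zero, $\hat f\perp\bar\tau$, and $\|\hat f-f^*\|^2\ge\delta$.

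**Case 2: $\lambda\ge1/\kappa$.** Only the block $(x_0,x'_0)$ contributes to $U_{00}$. At a blockwise minimum, its coefficient along $\psi$ is the corresponding coefficient of $y$ multiplied by either $0$ or $(1+\lambda\kappa)^{-1}\le1/2$. Hence

$$\|\hat f-f^*\|\ge\tfrac12\big(\kappa^{-1/2}-\sqrt{q/n}\big)\gtrsim\sqrt\delta,$$

by (S3) and (S4).

**Case 3: $\mu\le\mu_*$ and $\lambda<1/\kappa$.** At the final value of $\lambda$, we have $A\succeq I/2$.

*Part (a).* Each decoy has gain at least $\langle\epsilon_e,A\epsilon_e\rangle\ge\sigma^2q^2/(4n)$. Since $\delta\le cn^{-2/5}$, we have $\delta^2\lesssim c^{5/2}q^2/n$, so this gain exceeds $\mu_*$. Every decoy is therefore nonzero, with odd part $A\epsilon_e$. The signal vanishes on these spaces, and so

$$\|\hat f-f^*\|^2\ge\tfrac14\sum_e\|\epsilon_e\|^2\gtrsim v^2q^2/n\asymp\delta.$$

*Part (b).* Now $\delta\le c(\lambda_0/n)^{2/7}\le c\lambda_0$. By (S3), $\delta^2\lesssim c^{7/2}b^2/v^2$ and $q^2/n\lesssim cb^2/v^2$. For small $c$, it follows that

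$$\|\epsilon_e\|\le\frac b{4v},\qquad\mu_*<\frac{b^2}{16v^2(1+S_0)}.\tag{S6}$$

Write the odd part of the block $(z_0,z'_0)$ as $\beta bB$. The partial residual of a decoy $e$ then has component

$$r_e=\epsilon_e+(1-\beta)(b/v)\mathbf 1$$

in $U_e$. If $|\beta|\le1/2$, then for every $\lambda\le1$, Cauchy–Schwarz and (S6) bound its gain below by

$$\langle r_e,Ar_e\rangle\ge\frac{\langle r_e,\mathbf 1\rangle^2}{\langle\mathbf 1,A^{-1}\mathbf 1\rangle}\ge\frac{b^2}{16v^2(1+S_0)}>\mu_*.\tag{S7}$$

We prove by induction that $|\beta|\le1/2$ along the whole route to the final grid point. This holds initially and passes to limits.

On the row $\lambda=\lambda_0$, the odd part of each decoy is either zero or $Ar_e$ for an earlier value of $\beta$. Its norm is thus at most $2b/v$, as is the norm of the component of $y$ in $U_e$. The partial residual of $(z_0,z'_0)$ therefore has inner product at most $4b$ with $B$ in absolute value. An update of this block gives $|\beta|\le4/(1+\lambda_0\omega)\le1/2$, because $\lambda_0\omega\ge7$.

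At the blockwise minimum $\hat f_{\lambda_0,\mu}$, all decoys are nonzero by (S7). In every later pass they are all refitted at the current $\lambda$ before $(z_0,z'_0)$ is visited, and they remain nonzero by (S7). An update of that block then returns either $\beta^+=0$ or

$$\beta^+=\frac{\beta+(1-\beta)\langle\mathbf 1,(I-A)\mathbf 1\rangle+b^{-1}\langle(I-A)\mathbf 1,\bar\epsilon\rangle}{1+\lambda\omega}.$$

Since $I-A=\lambda AS$, we have $0\le\langle\mathbf 1,(I-A)\mathbf 1\rangle\le\lambda S_0$ and

$$|\langle(I-A)\mathbf 1,\bar\epsilon\rangle|\le\lambda\sqrt{\kappa S_0}\,\|\bar\epsilon\|\lesssim\lambda q^3/\sqrt n\asymp\lambda/v.$$

For large $v$, this inner product is at most $\lambda$ in absolute value. As $\omega\ge(3S_0+7)/b^2\ge3S_0+2/b$,

$$|\beta^+|\le\frac{\frac12+\lambda(\frac32S_0+1/b)}{1+\lambda\omega}\le\frac12.$$

This completes the induction.

At the final fit, every decoy thus has odd part $Ar_e$. The component of $\hat f-f^*$ in $U_e$ is $A\epsilon_e+\gamma$, where $\gamma$ does not depend on $e$. Minimizing over $\gamma$ and using $A\succeq I/2$ gives

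$$\|\hat f-f^*\|^2\ge\tfrac14\Big(\sum_e\|\epsilon_e\|^2-\|\bar\epsilon\|^2\Big)\gtrsim v^2q^2/n\asymp\delta.$$

The three cases cover all $(\lambda,\mu)$, and $\delta\asymp\rho$. ∎

## S4 Proof of Theorem 3.1

Criterion (3) is nonnegative, starts at $\|y\|^2$ and never increases. Each update accepted before $\tilde f_t$ is recorded lowers it by more than $tL$. This proves the bound on their number.

Let $f=\tilde f_t$ and $r=y-f$. Step 1 ensures $\langle r,f\rangle\ge0$. Fix an array $g$, and for each nonzero $g_e$ put

$$m_e=\big(\|g_e\|^2+\Omega(g_e)\big)^{1/2},\qquad a=\sqrt{tL}/m_e.$$

Adding $ag_e$ to block $e$ cannot lower (3) by more than $tL$. Since $P_t$ is subadditive,

$$2a\langle r,g_e\rangle\le a^2\|g_e\|^2+\big(t^2a^2\Omega(g_e)\big)^{1/3}+2tL\le4tL.$$

By convexity of the loss,

$$d_t:=\|y-f\|^2-\|y-g\|^2\le2\langle r,g-f\rangle\le4\sqrt{tL}\,M_1(g).$$

Put $J_t=d_t+P_t(\tilde f_t)$. Because $P_{t/2}\le2^{-2/3}P_t$, the warm start gives

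$$J_{t/2}\le2^{-2/3}J_t+(1-2^{-2/3})d_t.$$

The first recorded fit is zero, so $J_t=d_t$ there. Since $20\cdot2^{-2/3}+4(1-2^{-2/3})<20/\sqrt2$, induction yields $J_t\le20\sqrt{tL}\,M_1(g)$.

Choose $c_2$ so that $C_0P_{1/n}\le P_t/2$ for all $t\ge c_2/n$. Expanding the losses in $J_t$ and applying Lemma S1 to $f-g$ gives

$$\|f-f^*\|^2+P_t(f)\le3\|g-f^*\|^2+P_t(g)+2J_t.$$

This proves the bound for $\tilde f_t$. For a global minimizer the same inequality holds with $J_t\le P_t(g)$. ∎

For the convex estimator of Section 3, apply Lemma S1 to $\sqrt{L/n}\,g_e$, where $\|g_e\|_{H^2}=1$. This gives $2\langle\epsilon,g_e\rangle\le C\sqrt{L/n}$ uniformly over blocks. With this penalty level, comparison with $f^*$ bounds the error by $2C\sqrt{L/n}\sum_e\|f^*_e\|_{H^2}$.

## S5 Proof of Lemma S1

Treat main effects as bivariate functions that are constant in one argument. By the Bramble–Hilbert lemma, every $H^2$ function is an affine function plus a remainder whose squared $H^2$ norm is at most a constant times its roughness. Extend the remainder to a periodic $H^2$ function on a larger square, and order its Fourier series by the length of the frequency. This gives

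$$h_e=\text{affine}+\sum_{i\ge1}\frac{c_{e,i}}i\,\psi_{e,i},\qquad\|\psi_{e,i}\|\le1,\qquad\sum_ic_{e,i}^2\lesssim\Omega(h_e),$$

where the vectors $\psi_{e,i}$ do not depend on $h$.

Fix a nonempty set $J$ of blocks and positive integers $(D_e)_{e\in J}$. Taking the supremum over arrays supported on $J$, define

$$Q=\sup_h\Big[2\langle\epsilon,h\rangle-\|h\|^2-\sum_{e\in J}\Omega(h_e)/D_e^2\Big].$$

Then $Q=\epsilon^\top\Gamma\epsilon/n$ for a matrix $0\preceq\Gamma\preceq I$.

Let $\Pi$ project on the span of the affine functions of these blocks and the $\psi_{e,i}$ with $i\le D_e$. Split $\epsilon=\Pi\epsilon+(I-\Pi)\epsilon$ and complete squares to obtain

$$Q\le\|\Pi\epsilon\|^2+C\sum_{e\in J}D_e^2\sum_{i>D_e}i^{-2}\langle(I-\Pi)\epsilon,\psi_{e,i}\rangle^2.$$

Taking expectations shows that $\operatorname{tr}\Gamma\lesssim\sum_eD_e$. Moreover, $\mathbb E\exp(nQ/(4\sigma^2))\le\exp(\operatorname{tr}\Gamma/2)$. By Markov's inequality,

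$$Q\lesssim\sum_{e\in J}(D_e+L)/n$$

except with probability $\prod_{e\in J}\exp(-D_e)(np)^{-3}$. Summed over all $J$ and $(D_e)$, these probabilities total at most $(1+(np)^{-3})^{p^2}-1\le1/n$.

On the complementary event, apply the bound to $h/4$, with $J$ the support of $h$ and $D_e=1+\lfloor(n\Omega(h_e))^{1/3}\rfloor$. Both $\Omega(h_e)/D_e^2$ and $(D_e-1)/n$ are at most $(\Omega(h_e)/n^2)^{1/3}$, and the lemma follows. ∎

## S6 Proof of Lemma S2

(i) Let $r=y-f$. The gradient of $R_\lambda$ vanishes on every nonzero block. On a zero block, its value in the direction $g_e$ is $-2\langle r,g_e\rangle$, and optimality gives

$$2a\langle r,g_e\rangle-a^2\big(\|g_e\|^2+\lambda\Omega(g_e)\big)\le\mu\qquad\text{for all }a\in\mathbb R.$$

Hence $\langle r,g_e\rangle\le\sqrt\mu\,(\|g_e\|^2+\lambda\Omega(g_e))^{1/2}$. Convexity now gives $R_\lambda(g)\ge R_\lambda(f)-2\sqrt\mu\,M_\lambda(g)$.

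(ii) Put $J_\mu=F_{\lambda,\mu}(\hat f_{\lambda,\mu})-R_\lambda(g)$ and $M=M_\lambda(g)$. At $\mu_0$ the fit is zero, so the claim follows from (i). Suppose that it holds at $\mu$. The warm start and (i) give

$$J_{\mu/2}\le F_{\lambda,\mu/2}(\hat f_{\lambda,\mu})-R_\lambda(g)=\tfrac12J_\mu+\tfrac12\big(R_\lambda(\hat f_{\lambda,\mu})-R_\lambda(g)\big)\le\tfrac72M\sqrt\mu\le5M\sqrt{\mu/2}.$$

This completes the induction. ∎
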